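# Semidefinite Programs Solvable by Radicals for All Data are Nearly Trivial

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix a linear operator $A$ on symmetric $n\times n$ matrices, and let $B$ and $C$ range over all strictly feasible data for the problem

$$\min\{\operatorname{tr}(CX): A(X)=B,\ X\succeq 0\}.$$

Vanderbei and Yang solved this problem explicitly for $A(X)=MXM^T$. We ask which other operators admit an explicit solution. We prove that if the optimal value can be expressed by radicals for all such data, then, in a suitable basis, the problem differs from an equality-constrained least squares problem only in a principal submatrix of bounded order. Moreover, its algebraic degree is bounded. Both bounds are absolute constants, independent of the size of the problem. If roots of polynomials of degree at most $k$ are also allowed, the same holds with bounds that depend only on $k$. Up to the size of these bounds, we characterize the explicitly solvable operators by two parameters defined through linear algebra.

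**Key words:** semidefinite programming, explicit solution, algebraic degree, Galois group.

**AMS Subject Classification:** Primary 90C22, Secondary 12F10

## 1 Introduction.

Write $\mathcal S^n$ for the real symmetric matrices of order $n$, paired by $\langle C,X\rangle=\operatorname{tr}(CX)$. A linear operator $A:\mathcal S^n\to\mathcal S^m$ determines a family of semidefinite programs

$$\begin{array}{rl}\text{minimize}&\operatorname{tr}(CX)\\ \text{subject to}&A(X)=B,\quad X\succeq0,\end{array}\tag{1.1}$$

and a family of duals

$$\begin{array}{rl}\text{maximize}&\operatorname{tr}(BY)\\ \text{subject to}&A^T(Y)+Z=C,\quad Z\succeq0.\end{array}\tag{1.2}$$

We call the data $(B,C)$ *strictly feasible* if both problems are strictly feasible.

Vanderbei and Yang [14] gave a formula for the solution when $A(X)=MXM^T$. Other explicitly solvable classes were found by Wolkowicz [15] and Ohara [8], and Jordan algebras can be used to reduce individual instances [10]. These results give sufficient conditions. Nie, Ranestad and Sturmfels [7] studied the algebraic degree of the solution for generic operators, but this gives no lower bound for a structured operator.

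Our result is a necessary condition that applies to every operator. If (1.1) can be solved by radicals for all strictly feasible data, then it is close to the problem of [14], and a bounded number of radicals suffices. In particular, no sequence of such families requires longer and longer radical formulas.

Galois theory was applied to optimization problems by Bajaj [3]. The closest analogue of our theorem that we know is Esterov's classification of the general sparse polynomial systems that are solvable by radicals [4]. Our strategy of reducing a semidefinite system to a few excluded examples has a precedent in Pataki's work on duality [9].

## 2 Linear Operators and Their Splittings.

Put $L=\operatorname{range}A^T$ and $K=\ker A=L^\perp$. Strictly feasible data can be represented by matrices $X_0,Z_0\succ0$ with $A(X_0)=B$ and $C-Z_0\in L$. These matrices may be chosen over the field $\mathbb Q(A,B,C)$ generated by the coefficients. The optimal value of (1.1) is then $\langle C-Z_0,X_0\rangle+v(X_0,Z_0)$, where

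$$v(X_0,Z_0)=\min\{\langle Z_0,X\rangle: X\in X_0+K,\ X\succeq0\}.$$

Optimal pairs exist [13], and they are the positive semidefinite solutions of

$$X\in X_0+K,\qquad Z\in Z_0+L,\qquad XZ=0.\tag{2.1}$$

The *degree* of $A$ is the number of complex solutions of (2.1) for generic data. A *change of basis* replaces $X$ by $g^TXg$ and $Z$ by $g^{-1}Zg^{-T}$, and it preserves (2.1).

Let $k\ge4$. For a field $E$ of characteristic zero, let $E^{(k)}$ be the smallest extension of $E$ that is closed under taking radicals and roots of polynomials of degree at most $k$. We call $A$ *$k$-solvable* if there is a countable field $F\subset\mathbb C$ such that the optimal value lies in $F(B,C)^{(k)}$ for all strictly feasible data. Thus 4-solvable means solvable by radicals. The formula may depend on the data, and no bound is placed on its length.

A *splitting* is a real change of basis followed by a partition of the coordinates into two blocks, of sizes $a,b\ge0$. It defines three spaces:

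$$\Xi=\{X_{11}:X\in K\},\qquad \Lambda=\{Z_{22}:Z\in L\},\qquad \Sigma=\{X_{12}:X\in K,\ X_{11}=0\}.$$

Taking orthogonal complements gives $\Sigma^\perp=\{Z_{12}:Z\in L,\ Z_{22}=0\}$. The *support* of a space of symmetric matrices is the sum of their ranges. The *width* of the splitting is

$$\dim\operatorname{supp}\Xi+\dim\operatorname{supp}\Lambda .$$

If the width is zero, the constraints fix $X_{11}=G$, confine $X_{12}=U$ to an affine space, and leave $X_{22}$ free. Then $X_{22}=U^TG^{-1}U$ at the optimum, and what remains is a least squares problem in $U$. The operators of [14] are those for which $U$ is unconstrained. In general, the width is the order of the principal submatrix in which this description fails.

We need one more parameter. For $G\succ0$ of order $a$, $H\succ0$ of order $b$, $\lambda\in\Lambda$ and $\xi\in\Xi$, consider the eigenvalues of the quadratic forms

$$\operatorname{tr}(G^{-1}U\lambda U^T)\ \text{ relative to }\ \operatorname{tr}(G^{-1}UHU^T),\qquad U\in\Sigma,\tag{2.2}$$

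$$\operatorname{tr}(H^{-1}U^T\xi U)\ \text{ relative to }\ \operatorname{tr}(H^{-1}U^TGU),\qquad U\in\Sigma^\perp.\tag{2.3}$$

The *index* of the splitting is the largest number of distinct eigenvalues of any one of these pencils.

**Theorem 1** *There are functions $c(\cdot)$ and $D(\cdot)$, independent of $m$ and $n$, with the following properties.*

1. *A $k$-solvable operator has a splitting whose width and index are at most $c(k)$.*
2. *An operator with a splitting of width and index at most $c$ has degree at most $D(c)$.*
3. *An operator of degree $D$ is $\max(4,D)$-solvable.*

**Corollary 2** *There is an absolute constant $D_0$ such that, if $A$ is solvable by radicals, then for all strictly feasible data the optimal value has degree at most $D_0$ over $\mathbb Q(A,B,C)$. The value can be obtained from the data and a fixed countable field of constants by arithmetic and at most $\log_2(D_0!)$ root extractions.*

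*If $A$ is rational, it suffices to assume that the optimal value is expressible by radicals over $\mathbb Q$ for all rational strictly feasible data.*

The proofs occupy the rest of the paper. The constants they produce are very large, and we do not try to optimize them.

## 3 Duality and Degeneration.

From now on, $F\subset\mathbb C$ is a countable algebraically closed field. We enlarge it whenever finitely many new constants are needed. *Generic* means algebraically independent over $F$. Complex matrices are paired bilinearly, without conjugation.

**Lemma 3** *Let $E\subset\mathbb C$ be a field and $\epsilon$ an indeterminate. If an irreducible polynomial over $E(\epsilon)$ has a root in $E(\epsilon)^{(k)}$, then the Puiseux expansions of all its roots have coefficients in $E^{(k)}$.*

*In particular, if $z$ is algebraic over $E$ and lies in $E(\tau)^{(k)}$ for a tuple $\tau$ algebraically independent over $E$, then $z\in E^{(k)}$.*

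**Proof.** The Puiseux series over $E^{(k)}$ form a field closed under radicals. This field is also closed under solving equations of degree at most $k$, because Newton's polygon method then solves only equations of degree at most $k$ for the coefficients. It therefore contains $E(\epsilon)^{(k)}$, which is normal over $E(\epsilon)$. For the last statement, remove the entries of $\tau$ one at a time. $\square$

Consider a polynomial system $g(x,y)=0$ over $F$. The unknown $x$ ranges over a smooth variety, there are as many equations as the dimension of that variety, and $y$ is a vector of complex parameters. A solution is *regular* if the derivative of $g$ in $x$ is nonsingular. We call the system *$k$-solvable* if, for every $y$, every regular solution has coordinates in $F(y)^{(k)}$.

**Lemma 4** *Let $g_\epsilon$ be such a system, polynomial in $\epsilon$. Suppose that for generic $(\epsilon,y)$ its regular solutions lie in $F(\epsilon,y)^{(k)}$. Then $g_0$ is $k$-solvable. In particular, $k$-solvability need only be checked for generic $y$.*

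**Proof.** Let $x$ be a regular solution of $g_0(x,y)=0$, and choose $y'$ algebraically independent over $F(y)$. The implicit function theorem continues $x$ to a regular solution $x(\epsilon)$ of $g_\epsilon(x,y+\epsilon y')=0$, algebraic over $F(y,y',\epsilon)$. For transcendental $\epsilon$, the parameters are generic. Lemma 3 gives $x\in F(y,y')^{(k)}$. Since $x$ is algebraic over $F(y)$, it lies in $F(y)^{(k)}$. $\square$

Let $\mathcal N_\rho$ be the set of complex symmetric pairs with $XZ=0$, $\operatorname{rank}X=\rho$ and $\operatorname{rank}Z=n-\rho$. It is a single orbit under changes of basis, so it is smooth and irreducible. A chart is

$$X=\begin{bmatrix}P&PN\\N^TP&N^TPN\end{bmatrix},\qquad Z=\begin{bmatrix}NQN^T&-NQ\\-QN^T&Q\end{bmatrix},\tag{3.1}$$

with $P$ and $Q$ nonsingular. Hence $\dim\mathcal N_\rho=n(n+1)/2$, and the positive semidefinite pairs are Zariski dense in it. Complementary pairs of smaller total rank form orbits of smaller dimension.

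Given bases $L_i$ of $L$ and $K_j$ of $K$, we regard (2.1) as the square system

$$\big(\langle L_i,X\rangle,\ \langle K_j,Z\rangle\big)_{i,j}=y,\qquad (X,Z)\in\textstyle\bigcup_\rho\mathcal N_\rho.\tag{3.2}$$

For generic $y$, every solution of (2.1) is a regular solution of (3.2). This system also makes sense for a complex subspace $L$. We call $L$ *$k$-solvable* if (3.2) is.

**Lemma 5** *An operator $A$ is $k$-solvable if and only if its subspace $L$ is.*

**Proof.** Let $A$ be $k$-solvable, and suppose that $\mathcal N_\rho$ contains a regular solution. By density it contains a positive semidefinite one. It therefore contains optimal pairs for an open set of real $y$. These $y$ are interior points of the set of feasible data, so they are strictly feasible.

Choose generic $X_0,Z_0\succ0$ over this set. Since $Z_0-Z\in L$ and $\langle Z,dX\rangle=0$, we have

$$dv=\langle X,dZ_0\rangle+\langle Z_0-Z,dX_0\rangle.$$

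The derivatives of an algebraic function lie in the field generated by the function and its arguments. Thus $(X,Z)$ lies in $F(X_0,Z_0)^{(k)}$, and by Lemma 3 in $F(y)^{(k)}$. All solutions in $\mathcal N_\rho$ over generic parameters are conjugate over $F$, because $\mathcal N_\rho$ is irreducible. So $L$ is $k$-solvable.

Conversely, if $L$ is $k$-solvable, then $v\in F(X_0,Z_0)^{(k)}$ for generic data. The function $v$ is semialgebraic, and its values are algebraic over $F(X_0,Z_0)$. It is also continuous, being a finite convex-concave function on a product of open convex sets [11, Theorem 35.1]. Approach arbitrary data along a generic line and apply Lemma 3 as in the preceding proof. $\square$

Part 3 of Theorem 1 follows, since the coordinates of a generic solution have degree at most $D$.

Give the coordinates integer weights $\omega_i$, and give the entry $(i,j)$ the weight $\omega_i+\omega_j$. The *initial part* of a nonzero matrix retains its nonzero entries of greatest weight. The *initial space* of $L$ is the span of the initial parts of its elements. It has the same dimension as $L$. Its orthogonal complement is the initial space of $K$ for the weights $-\omega_i$.

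**Lemma 6** *If $L$ is $k$-solvable, then so are $L^\perp$, the image of $L$ under any complex change of basis, and every initial space of $L$. If $L$ is also real, then so is the space obtained by deleting some rows and the corresponding columns.*

**Proof.** The first two operations are symmetries of (3.2). For the third, choose bases of $L$ and $K$ whose initial parts are bases of the two initial spaces. Rescale the $i$th coordinate by $\epsilon^{-\omega_i}$, and multiply each basis element by a suitable power of $\epsilon$. The resulting system is polynomial in $\epsilon$. It is equivalent to (3.2) for $\epsilon\ne0$, and at $\epsilon=0$ it is the system of the initial space. Now use Lemma 4.

For deletion, give the retained coordinates weight 1 and the others weight 0. The initial space is a direct sum over the three blocks, and its first diagonal block is the desired space. For block diagonal $X_0$ and $Z_0$, its value is the sum of the values of its two diagonal blocks. Set the data in the second block equal to $I$ and apply Lemma 5. $\square$

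We shall reach all our contradictions through the following two facts.

**Lemma 7**

1. *No eigenvalue of a generic symmetric matrix $C$ of order greater than $k$ lies in $F(C)^{(k)}$.*
2. *Let $\phi_0,\dots,\phi_l\in F(\theta)$ span a space of dimension greater than $k+1$. Let $\alpha_0,\dots,\alpha_l$ be generic, except that $\alpha_0$ may be a nonzero constant. Then $\sum\alpha_j\phi_j$ has zeros outside $F$, and none of them lies in $F(\alpha)^{(k)}$.*

**Proof.** A finite Galois subextension of $E^{(k)}/E$ has no nonabelian composition factor of order greater than $k!$. It is therefore enough to show that the Galois groups are full symmetric groups on more than $k$ letters.

In the first case, generic matrices of order $d$ together with an ordering of their eigenvalues are parametrized by the irreducible variety $SO_d(\mathbb C)\times\mathbb C^d$. Hence all orderings are conjugate.

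In the second case, the $\phi_j$ parametrize an irreducible curve spanning a projective space of dimension greater than $k$. The degree of the curve thus exceeds $k$. The zeros outside $F$ map onto a generic hyperplane section. By the uniform position theorem, the Galois group of such a section is the full symmetric group [2, Chapter III, §1]. $\square$

## 4 The Range of Optimal Ranks.

Let $S(V)$ denote the symmetric matrices with range in $V$. Define

$$r(L)=\max\{\dim V:K\cap S(V)=0\},\qquad s(L)=\max\{\dim V:L\cap S(V)=0\}.$$

These intersections are the ones that appear in the nondegeneracy conditions of [1]. Both conditions are Zariski open, so real and complex subspaces $V$ give the same maxima. For the same reason, passing to an initial space cannot increase $r$ or $s$.

**Lemma 8** *If $L$ is real and $k$-solvable, then $r+s-n\le2k+2$.*

**Proof.** Put $d=r+s-n$, and assume $d\ge2$. Partition a generic real basis into blocks of sizes $n-s$, $d$ and $n-r$. No nonzero element of $K$ is supported on the first two blocks, and no nonzero element of $L$ is supported on the last two.

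Let $N$ be strictly block upper triangular and put $g=I+\epsilon N$. Let $(S,T)$ be a complementary pair of order $d$, with ranks 1 and $d-1$. Substitute

$$X=g^T\big((I+\epsilon P)\oplus\epsilon S\oplus0\big)g,\qquad Z=g^{-1}\big(0\oplus\epsilon T\oplus(I+\epsilon Q)\big)g^{-T}$$

in the left side of (3.2), subtract its value at $\epsilon=0$, and divide by $\epsilon$. At a generic solution, $P,Q,N,S,T$ are recovered rationally from $X,Z,\epsilon$ by Schur complements. By Lemma 4, the limiting system is $k$-solvable. Its left side is that of (3.2), evaluated at

$$\dot X=\begin{bmatrix}P&N_{12}&N_{13}\\N_{12}^T&S&0\\N_{13}^T&0&0\end{bmatrix},\qquad \dot Z=\begin{bmatrix}0&0&-N_{13}\\0&T&-N_{23}\\-N_{13}^T&-N_{23}^T&Q\end{bmatrix}.$$

Regard this left side as a real linear map, with $S$ and $T$ unrestricted. Its kernel has dimension at least $d(d+1)/2$. Any two elements of the kernel satisfy

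$$0=\langle\dot X,\dot Z'\rangle=\langle S,T'\rangle-2\operatorname{tr}(N_{13}^TN'_{13}).$$

An element of the kernel with $N_{13}=0$ vanishes, by the choice of basis. It follows that the kernel projects bijectively onto the matrices $S$, and that on it $T=\mathcal M(S)$ for a positive definite self-adjoint operator $\mathcal M$.

After a linear change of parameters, the limiting system consists of equations giving $P,Q,N$ as affine functions of $S$, together with $\mathcal M(S)-T=C$. Write $S=xx^T$. Since $Tx=0$, we conclude that the system

$$Cx=\tfrac14\nabla f(x),\qquad f(x)=\langle xx^T,\mathcal M(xx^T)\rangle,\tag{4.1}$$

with a symmetric parameter $C$, is $k$-solvable. The quartic $f$ has no real zero other than the origin.

If $f$ is a square, we may take $f=(x^Tx)^2$. Then $x^Tx$ is an eigenvalue of $C$, and Lemma 7 gives $d\le k$.

Otherwise $f$ has an irreducible factor of multiplicity one. Let $e$ be a general point on the zero set of that factor. Let $t$ be the rank of the Hessian of $f$ on the tangent hyperplane at $e$. This is the rank of the Gauss map, whose general fibers are linear spaces [5, §2]. Hence $f$ vanishes on a complex subspace of dimension $d-1-t$. A complex subspace of dimension greater than $d/2$ contains a nonzero real vector, so $t\ge d/2-1$.

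Let $u$ range over a $t$-dimensional tangent subspace on which the Hessian is nondegenerate, and let $z$ supply the remaining coordinates. With suitable coordinates for $u$,

$$\epsilon^{-2}f(x_0e+\epsilon u+\epsilon^3z)\longrightarrow 2x_0^2\,u^Tu.$$

By Lemma 4, system (4.1) remains $k$-solvable for this limit. Take

$$C=\begin{bmatrix}\alpha&\gamma^T\\ \gamma&\operatorname{diag}(1,\dots,t)\end{bmatrix}\oplus I$$

with $\alpha,\gamma$ generic. With $\theta=x_0^2$, the equations give $z=0$, $u_j=\gamma_jx_0/(\theta-j)$ and

$$\alpha=\sum_{j=1}^t\frac{j\gamma_j^2}{(\theta-j)^2}.$$

The roots are simple and give regular solutions. Lemma 7 implies $t\le k$, so $d\le2k+2$. $\square$

## 5 The Width of a Solvable Operator.

In this section, *bounded* means bounded in terms of $k$.

A space spanned by symmetric matrix units can be identified with a graph, with loops allowed. Orthogonal complementation complements the edges and the loops. Deleting rows and columns gives induced subgraphs. Any weights with distinct sums $\omega_i+\omega_j$ give an initial space that is a graph.

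**Lemma 9** *In a $k$-solvable graph, the number of pairwise disjoint edges among vertices without loops is bounded. So is the number of pairwise disjoint nonedges among vertices with loops.*

**Proof.** By complementation it suffices to prove the first statement. Given many disjoint edges $x_iy_i$, color each pair $i<j$ by the adjacencies between $\{x_i,y_i\}$ and $\{x_j,y_j\}$. Ramsey's theorem produces a large loopless induced subgraph that is a clique, a matching, or a complete bipartite graph with equal sides.

Put $l=2k+4$ and $p=l(l+1)/2$. Choose $u_1,\dots,u_p\in\mathbb R^l$ such that the $u_iu_i^T$ span $\mathcal S^l$.

For a clique on $p$ vertices, $K$ consists of the diagonal matrices. The hyperplane orthogonal to the all-ones vector shows that $r\ge p-1$. The range of the matrix with rows $u_i^T$ shows that $s\ge l$. For a matching with $p$ edges, the corresponding hyperplane gives $s\ge2p-1$. Placing the row $u_i^T$ at both ends of the $i$th edge gives $r\ge l$. Both cases contradict Lemma 8.

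For the complete bipartite graph with sides of size $k+1$, the constraints prescribe an off-diagonal block $B$. The least value of $\operatorname{tr}X$ is twice the sum of the singular values of $B$. Take $B$ generic symmetric with exactly one negative eigenvalue $\theta$. The value is $2\operatorname{tr}B-4\theta$, contrary to Lemma 7. $\square$

**Lemma 10** *If $L$ is real and $k$-solvable, there are orthogonal real subspaces $V,W$ such that $S(V)\subset L$, $S(W)\subset K$, and $n-\dim V-\dim W$ is bounded.*

**Proof.** We first work over $\mathbb C$. Choose a nonzero element $A_1\in L$ of least rank, and make its range the first coordinate block. Delete that block, choose a nonzero element $A_2$ of least rank in the remaining space, and continue until the remaining space is zero. The leftover coordinates form a last block $W$ with $S(W)\subset K$.

At stage $i$, the only elements supported on the range of $A_i$ are the multiples of $A_i$. Otherwise some nonzero combination would have smaller rank. Choose the basis of that range so that $A_i$ has ones on the antidiagonal and zeros elsewhere.

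Give block $i$ the weight $-3^{n+1-i}$. The initial space is a direct sum over pairs of blocks. The pairs heavier than $(i,i)$ are exactly the other pairs with both indices at least $i$. Hence the $(i,i)$ summand is $\mathbb CA_i$.

Next give the $j$th coordinate of block $i$ the weight $j(n+1)^i$. This leaves each $A_i$ unchanged and turns each off-diagonal summand into a span of matrix units. The resulting space is real, so $\mathbb RA_i$ is $k$-solvable by Lemma 6. Its optimal value, for right-hand side 1, is a root of $\det(Z_0-\theta A_i)$. Since $A_i$ is congruent to $I$ over $F$, Lemma 7 gives $\operatorname{rank}A_i\le k$.

Finally, give weight 1 to the first coordinate of each block and weight 0 to the others. We obtain a $k$-solvable graph. Each $A_i$ of rank one gives a loop, and each $A_i$ of higher rank gives an edge between vertices without loops. By Lemma 9, only boundedly many $A_i$ have higher rank. By the same lemma, removing boundedly many looped vertices leaves a clique. Such a clique on $q$ vertices shows that $r\ge q$. Thus, for a bounded $c$,

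$$r(L)\ge n-\dim W-c.$$

The same argument for $K$ gives a subspace $V$ with $S(V)\subset L$ and $s(L)\ge n-\dim V-c$. By Lemma 8, $e=n-\dim V-\dim W$ is bounded.

The identity $\langle xx^T,zz^T\rangle=(x^Tz)^2$ shows that $V\subset W^\perp$. Since $L$ is real, also $\overline V\subset W^\perp$. Hence $V\cap\overline V$ has codimension at most $e$ in $V$, and likewise for $W$. The real points of $V\cap\overline V$ and $W\cap\overline W$ are the required subspaces. $\square$

To obtain a splitting, we must distribute the remaining coordinates between $V$ and $W$. We use a dimension count.

**Lemma 11** *Let $\mathcal U$ be a space of real matrices with $\delta$ columns, and let $\mathcal P\ne0$ be the span of all their rows. Suppose that $\dim\mathcal U\zeta>t\delta$ for every $\zeta\notin\mathcal P^\perp$. Then, for generic vectors $g_1,\dots,g_t$, the map $U\mapsto(g_1^TU,\dots,g_t^TU)$ carries $\mathcal U$ onto $\mathcal P^t$.*

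**Proof.** The map fails to be onto only if $\sum_i g_i^TU\zeta_i=0$ on $\mathcal U$ for some nonzero $(\zeta_i)\in\mathcal P^t$. Each such tuple imposes more than $t\delta$ independent conditions on $(g_i)$, and the tuples depend on at most $t\delta$ parameters. $\square$

Let $L$ be real and $k$-solvable. By Lemma 10 there are three coordinate blocks, the second of bounded size $\delta$, such that $X_{11}=0$ on $K$ and $Z_{33}=0$ on $L$. Choose a bounded $t$ such that every bipartite graph with sides of size $t$ has a complete or empty induced subgraph with sides of size $k+1$.

Start with $K'=K$, and consider $\mathcal U=\{X_{12}:X\in K'\}$. If some $\zeta$ violates the hypothesis of Lemma 11, replace $K'$ by the kernel of $X\mapsto X_{12}\zeta$. The row span $\mathcal P$ decreases, so the process stops after at most $\delta$ steps, with $K'$ of bounded codimension. Do the same for the transposes of the blocks $Z_{23}$. This gives $L'\subset L$ of bounded codimension, and the span $\mathcal Q$ of the columns of its blocks $Z_{23}$.

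Choose a basis of the second block adapted to $\mathcal P$ and $\mathcal Q^\perp$. Then both $\mathcal P$ and $\mathcal Q$ are coordinate subspaces. We claim that they share no coordinate.

Suppose that they share a coordinate $x$. By Lemma 11, we may assume that the first $t$ rows of $X_{12}$ take arbitrary values in $\mathcal P$ as $X$ ranges over $K'$. Similarly, the last $t$ columns of $Z_{23}$ take arbitrary values in $\mathcal Q$. Assign weights for $K$ as follows:

- weight 4 to the first $t$ coordinates and 3 to the rest of the first block;
- weight 0 to the second block;
- weight $-4$ to the last $t$ coordinates and $-3$ to the rest of the third block.

Perturb and rescale these weights to make all sums distinct, and use the opposite weights for $L$. In the resulting graph for $L$, the first $t$ vertices form a looped clique with no edge to $x$. The last $t$ form a loopless independent set, all adjacent to $x$.

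Pass to subsets of size $k+1$ between which all edges are present or all are absent. Complementation interchanges the two subsets, so we may assume that all are absent.

For this induced subgraph take $X_0=I$. A feasible $X$ is the Gram matrix of orthonormal vectors $a_1,\dots,a_{k+1}$, a vector $x$, and vectors $b_1,\dots,b_{k+1}$ orthogonal to $x$. We have the further constraint $|x|=1$ if the vertex $x$ has a loop. Consider the cost

$$|x|^2+\sum_j\Big(|b_j|^2-2\gamma_j\,a_j\cdot x-2\sqrt j\;a_j\cdot b_j\Big),$$

with $\gamma$ large and generic. Adding a large multiple of the constant $\sum|a_j|^2$ makes the cost matrix positive definite. Put $u_j=a_j\cdot x/|x|$, so that $u$ ranges over the unit ball, and take $u=0$ when $x=0$. Minimizing over the $b_j$ leaves, up to a constant,

$$|x|^2-2|x|\,\gamma^Tu+\sum_j j\,u_j^2 .$$

If there is a loop, the minimizer is $u_j=\gamma_j/(j+\theta)$, where $\sum\gamma_j^2/(j+\theta)^2=1$. The gradient of the value in $\gamma$ is $-2u$, so $\theta$ lies in the field generated by $\gamma$ and the value.

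If there is no loop, the minimum is the least eigenvalue $-\theta$ of $\operatorname{diag}(1,\dots,k+1)-\gamma\gamma^T$. In this case $\sum\gamma_j^2/(j+\theta)=1$. Both cases contradict Lemma 7, and the claim follows.

Now join the coordinates of $\mathcal Q$ to the first block and the other middle coordinates to the third. In this splitting, the leading diagonal block of each $X\in K'$ is supported on the middle coordinates. For every $X\in K$, that block has rank at most $2\delta$. Hence

$$\dim\operatorname{supp}\Xi\le\delta+2\delta\dim(K/K').$$

The same argument applies to $\Lambda$. This establishes the first half of part 1 of Theorem 1.

**Theorem 12** *Every $k$-solvable operator has a splitting whose width is bounded in terms of $k$.*

## 6 The Index of a Solvable Operator.

For $G,H\succ0$ and a complex symmetric $\eta$, write $(U,U')_\eta=\operatorname{tr}(G^{-1}U\eta U'^T)$. The form $(\cdot,\cdot)_H$ is nondegenerate on any given complex space $\Sigma$ of $a\times b$ matrices, provided $G$ and $H$ are generic. To see this, take diagonal $G$ and $H$ that weight the $ab$ entries by distinct powers of $\epsilon$. The Cauchy–Binet expansion of the Gram determinant then has a unique lowest term.

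When the form is nondegenerate on $\Sigma$, let $\Pi$ be the associated projection onto $\Sigma$, and put

$$\mathcal A_\Sigma(\eta)U=\Pi\big(\Pi(U)\,\eta H^{-1}\big).$$

The restriction of this operator to $\Sigma$ represents the pencil (2.2). Let $\mu_\Sigma(\eta)$ be the degree of the minimal polynomial of $\mathcal A_\Sigma(\eta)$. For real $\Sigma$ and $\eta$, it differs by at most one from the number of distinct eigenvalues of the pencil.

A perturbation of rank $e$ multiplies the degree of a minimal polynomial by at most $e+1$. Indeed, the invariant subspace generated by one vector and the range of the perturbation is invariant for both operators. Also, the projections onto two nondegenerate spaces $\Sigma,\Sigma'$ agree on their intersection and on the orthogonal complement of their sum. Therefore

$$\mu_\Sigma(\eta)\le(2e+1)\,\mu_{\Sigma'}(\eta),\qquad e=\dim(\Sigma+\Sigma')-\dim(\Sigma\cap\Sigma').\tag{6.1}$$

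Below, a direct sum of three spaces lists the blocks $(1,1)$, $(1,2)$ and $(2,2)$, in that order.

**Lemma 13** *If the complex space $S(\mathbb C^a)\oplus\Sigma^\perp\oplus\mathbb C\eta$, with $\eta\ne0$, is $k$-solvable, then $\mu_\Sigma(\eta)\le k+3$ whenever it is defined.*

**Proof.** Let $\mathcal A$ be the restriction of $\mathcal A_\Sigma(\eta)$ to $\Sigma$. Let $\chi$ be its minimal polynomial, of degree $l$, and abbreviate $(\cdot,\cdot)_H$ to $(\cdot,\cdot)$. In the chart (3.1), choose the data so that $P=G$, $U=GN\in\Sigma$ and $Q=H-\theta\eta$. The remaining equations of (3.2) are

$$(I-\theta\mathcal A)U=\gamma,\qquad (U,\mathcal AU)=\beta,$$

where $\gamma\in\Sigma$ and $\beta\in\mathbb C$ are arbitrary. Eliminating $U$ gives

$$\frac{d}{d\theta}\big(\gamma,(I-\theta\mathcal A)^{-1}\gamma\big)=\beta.\tag{6.2}$$

For each root $\tau$ of $\chi$, let $\chi_\tau(z)=\chi(z)/(z-\tau)$. The operator $\chi_\tau(\mathcal A)$ is nonzero and self-adjoint. We can thus choose $\gamma_0$ over $F$ with $(\gamma_0,\chi_\tau(\mathcal A)\gamma_0)\ne0$ for all $\tau$. The functional $h\mapsto(\gamma_0,h(\mathcal A)\gamma_0)$ then vanishes on no nonzero ideal of $\mathbb C[z]/(\chi)$. Consequently the functions

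$$\phi_j(\theta)=\big(\gamma_0,\mathcal A^j(I-\theta\mathcal A)^{-1}\gamma_0\big),\qquad0\le j<l,$$

are linearly independent, and their derivatives span a space of dimension at least $l-1$.

Take $\alpha_0,\dots,\alpha_{l-1},\beta$ generic. The polynomial $\sum\alpha_jz^j$ is a unit modulo $\chi$. Using the binomial series at each root of $\chi$, we find a square root $h$ of this unit with coefficients in $F(\alpha)^{(k)}$. For $\gamma=h(\mathcal A)\gamma_0$, equation (6.2) reads $\sum\alpha_j\phi_j'(\theta)=\beta$. Its roots outside $F$ are simple and give regular solutions of (3.2). Lemma 7 yields $l-1\le k+1$, and $\mu_\Sigma(\eta)\le l+1$. $\square$

The next lemma uses the theorem of Helton and Vinnikov [6]: if a real polynomial $p(t,s)$ has $p(0,0)=1$ and only real zeros on each real line through the origin, then $p=\det(I+tR+sT)$ for some real symmetric matrices $R,T$.

**Lemma 14** *Fix $G\succ0$ and a real space $\Sigma$. Let $\bar\mu$ denote the maximum of $\mu$ over all $H\succ0$.*

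1. *For complex $\eta$, both $\bar\mu_\Sigma(\operatorname{Re}\eta)$ and $\bar\mu_\Sigma(\operatorname{Im}\eta)$ are at most $2\bar\mu_\Sigma(\eta)+1$.*
2. *Let $\eta,\lambda$ be real, and let $\Sigma_0$ be the kernel of $(\cdot,\cdot)_\eta$ on $\Sigma$. Then $\bar\mu_\Sigma(\lambda)$ is bounded in terms of $\bar\mu_\Sigma(\eta)$ and $\bar\mu_{\Sigma_0}(\lambda)$.*

**Proof.** Fix $H$. Given real $\eta_1,\eta_2$, let $\mathcal A_1,\mathcal A_2$ be their operators on $\Sigma$. Let $p(t,s)$ be the squarefree part of $\det(I+t\mathcal A_1+s\mathcal A_2)$, normalized by $p(0,0)=1$.

Restrict $p$ to a line with direction $(\alpha,\beta)\in\mathbb C^2$ through a small generic real point $(t,s)$. The restriction is squarefree. Its roots are the negative reciprocals of the nonzero eigenvalues for $\alpha\eta_1+\beta\eta_2$, with $H+t\eta_1+s\eta_2$ in place of $H$. So the degree of $p$ in this direction is at most $\bar\mu_\Sigma(\alpha\eta_1+\beta\eta_2)$.

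For part 1, write $\eta=\eta_1+i\eta_2$ and use the conjugate directions $(1,\pm i)$. The total degree of $p$ is at most $2\bar\mu_\Sigma(\eta)$. This bounds the number of distinct nonzero eigenvalues of each $\mathcal A_j$.

For part 2, take $\eta_1=\eta$ and $\eta_2=\lambda$, and write $p=\det(I+tR+sT)$. Then $\operatorname{rank}R=\deg_tp\le\bar\mu_\Sigma(\eta)$. The leading coefficient of $p$ in $t$ is a multiple of $\det(I+sT_0)$, where $T_0$ is the compression of $T$ to $\ker R$. It divides the leading coefficient of $\det(I+t\mathcal A_1+s\mathcal A_2)$, which is given in the same way by the compression of $\mathcal A_2$ to $\Sigma_0$.

Thus $T_0$ has at most $\bar\mu_{\Sigma_0}(\lambda)$ distinct nonzero eigenvalues. The matrices $T$ and $T_0\oplus0$ differ by a matrix of rank at most $2\operatorname{rank}R$, so the number of distinct eigenvalues of $T$ is bounded as required. Finally, $T$ and $\mathcal A_2$ have the same set of nonzero eigenvalues. $\square$

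We now bound the index. Taking the initial space of $L$ with weight 1 on the second block and 0 on the first does not change $\Xi$, $\Sigma$ or $\Lambda$. We may therefore work under the following conditions.

**Assumptions.**

1. The space $L$ is real and $k$-solvable.
2. We have $L=\Xi^\perp\oplus\Sigma^\perp\oplus\Lambda$ and $K=\Xi\oplus\Sigma\oplus\Lambda^\perp$.
3. The width is at most $w$.

For the rest of this section, *bounded* means bounded in terms of $k$ and $w$. We show by induction on $w$ that $\mu_\Sigma(\lambda)$ is bounded for all $\lambda\in\Lambda$ and $G,H\succ0$. This is clear if $\Lambda=0$. Such a bound persists in limits, so we may take $G$ or $H$ generic when convenient. Put $q=w^2+w$.

*Case 1: some nonzero real $p\in\operatorname{supp}\Xi$ has $\dim p^T\Sigma^\perp\le2q$.*

Take $p$ to be the first coordinate vector. Delete the first row and column from $K$. By Lemma 6, the result satisfies the assumptions with smaller width. Its space $\Lambda$ is unchanged, and its off-diagonal space $\Sigma'$ is obtained by deleting the first row of $\Sigma$.

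Let $\Sigma^+$ consist of the matrices with arbitrary first row and remaining rows in $\Sigma'$. It contains $\Sigma$ with codimension $\dim p^T\Sigma^\perp\le2q$. By adding multiples of the other rows to the first, we can make $G$ block diagonal without changing $\Sigma^+$. The operator for $\Sigma^+$ is then the direct sum of the operator for $\Sigma'$ and an operator of rank at most $w$. Induction and (6.1) give the bound.

In the two remaining cases we find, for generic $G$, a real vector $x$ such that

$$0\ne x\in\operatorname{supp}\Lambda\qquad\text{and}\qquad\bar\mu_\Sigma(xx^T)\text{ is bounded}.\tag{6.3}$$

This is enough. Indeed, make $x$ the last coordinate vector and delete the last row and column from $L$. The width decreases, and $\Sigma$ is replaced by $\Sigma_0=\{U\in\Sigma:Ux=0\}$. By induction, $\bar\mu_{\Sigma_0}(\lambda)$ is bounded. Part 2 of Lemma 14, with $\eta=xx^T$, then bounds $\bar\mu_\Sigma(\lambda)$.

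*Case 2: some nonzero real $x\in\operatorname{supp}\Lambda$ has $\dim\Sigma x\le2q$.*

The operator $\mathcal A_\Sigma(xx^T)$ has rank at most $2q$, so (6.3) holds.

*Case 3: neither of the preceding cases holds.*

Complexify all spaces. By taking real and imaginary parts, we see that $\dim p^T\Sigma^\perp>q$ and $\dim\Sigma x>q$ for all nonzero complex $p\in\operatorname{supp}\Xi$ and $x\in\operatorname{supp}\Lambda$.

Choose a nonzero complex $\eta\in\Lambda$ of least rank, and a general $a\times b$ matrix $N$ subject to $N\eta=0$. We claim that

$$\{\xi\in\Xi:\xi N\in\Sigma\}=0,\qquad\{\lambda\in\Lambda:N\lambda\in\Sigma^\perp\}=\mathbb C\eta.\tag{6.4}$$

For fixed $\xi\ne0$, the first condition says that $N$ is orthogonal to $\xi\Sigma^\perp$. A nonzero row $p^T$ of $\xi$ shows that this imposes more than $q-\operatorname{rank}\eta\ge\dim\Xi$ independent conditions on $N$.

For fixed $\lambda\notin\mathbb C\eta$, minimality of the rank gives $z\in\ker\eta$ with $\lambda z\ne0$. On the matrices $N=uz^T$, the second condition says that $u$ is orthogonal to $\Sigma\lambda z$. This imposes more than $q\ge\dim\Lambda$ conditions. A dimension count proves (6.4).

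Change basis by writing $X=g^T\tilde Xg$ and $\tilde Z=gZg^T$, where $g=\begin{bmatrix}I&N\\0&I\end{bmatrix}$. By (6.4), the new $K$ contains no nonzero matrix supported on the first block. The matrices of the new $L$ supported on the second block are the multiples of $\eta$. The initial space of the new $L$, with weight 1 on the first block and 0 on the second, is therefore $S(\mathbb C^a)\oplus\Sigma'^\perp\oplus\mathbb C\eta$, where

$$\Sigma'=\{U:\ U+\xi N\in\Sigma\ \text{ and }\ N^TU+U^TN+N^T\xi N\in\Lambda^\perp\ \text{ for some }\xi\in\Xi\}.$$

The space $\Sigma'$ lies in $\Sigma+\Xi N$, and it contains a subspace of $\Sigma$ of codimension at most $\dim\Lambda$. Lemma 13 and (6.1) bound $\mu_\Sigma(\eta)$ for generic $G,H$, and hence for all $G,H$. By part 1 of Lemma 14, we may replace $\eta$ by a nonzero *real* element of $\Lambda$ for which $\bar\mu_\Sigma(\eta)$ is bounded.

Return to real spaces, fix a generic $G$, and let $\Sigma_0$ be the kernel of $(\cdot,\cdot)_\eta$ on $\Sigma$. Among the forms $\operatorname{tr}(\Gamma U\eta U^T)$ with $\Gamma\in\mathcal S^a$, the one with $\Gamma=G^{-1}$ has maximal rank. Every other one vanishes on its kernel, since otherwise a small perturbation would increase the rank. Thus

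$$U\eta U^T=0\qquad\text{for all }U\in\Sigma_0.\tag{6.5}$$

Write $\eta=E\eta_0E^T$, with $E$ of full column rank and $\eta_0$ nonsingular. Suppose that $\dim\Sigma_0x>w$ for every nonzero $x\in\operatorname{range}\eta$. Lemma 11, with $t=1$, then gives a vector $u$ for which $u^TUE$ takes every value as $U$ ranges over $\Sigma_0$. This contradicts (6.5).

Hence some nonzero $x\in\operatorname{range}\eta$ has $\dim\Sigma_0x\le w$, and so $\bar\mu_{\Sigma_0}(xx^T)\le w+1$. Part 2 of Lemma 14, with $\lambda=xx^T$, gives (6.3).

The induction is complete, and it bounds the number of eigenvalues in (2.2). Exchanging $K$ with $L$ and reversing the blocks does the same for (2.3). We record the conclusion.

**Theorem 15** *For a $k$-solvable operator, the index of any splitting is bounded in terms of $k$ and the width of that splitting.*

Theorems 12 and 15 prove part 1 of Theorem 1.

## 7 The Semidefinite Program for Operators of Small Width and Index.

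Suppose now that $A$ has a splitting of width and index at most $c$. In this section, *bounded* means bounded in terms of $c$. We use linear algebra to reduce the optimality conditions to a bounded number of unknowns.

Take generic $X_0,Z_0\succ0$, and put $G=(X_0)_{11}$ and $H=(Z_0)_{22}$. The set of optimal pairs is convex and finite, so there is exactly one. For any feasible pair, write

$$X_{11}=G+\xi,\qquad Z_{22}=H+\lambda,\qquad X_{12}=U,\qquad Z_{12}=U'.$$

Here $\xi\in\Xi$ and $\lambda\in\Lambda$, and there are affine maps $J,J'$ such that

$$U\in J(\xi)+\Sigma,\qquad U'\in J'(\lambda)+\Sigma^\perp.\tag{7.1}$$

The optimal pair is the limit of the central path, on which $X,Z\succ0$ and $XZ$ is a multiple of $I$ [13]. Along this path,

$$(G+\xi)U'+U(H+\lambda)=0.\tag{7.2}$$

Whenever $G+\xi$ and $H+\lambda$ are positive definite, (7.1) and (7.2) are the normal equations of a least squares problem. They determine $(U,U')$ as a rational function of $(\xi,\lambda)$, with coefficients in $F(X_0,Z_0)$.

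Move from such a point along a line in a direction $\eta\in\Lambda$, with parameter $t$. The equation for $U-J(\xi)\in\Sigma$ has coefficient operator $I+t\mathcal A_\Sigma(\eta)$, formed at the starting point, and its right side is affine in $t$. The minimal polynomial of $\mathcal A_\Sigma(\eta)$ has bounded degree. So along this line, $(U,U')$ has a common denominator and numerators of bounded degree. By (2.3), the same is true for directions in $\Xi$.

Write $(U,U')$ over its least common denominator, using coordinates on $\Xi\times\Lambda$. The fraction remains in lowest terms on generic lines parallel to the coordinate axes. Its numerator therefore has bounded degree in each of boundedly many variables. The coefficients of this numerator span a space $\mathcal U$ of bounded dimension, defined over $F(X_0,Z_0)$. This space contains $(U,U')$ along the central path, and hence at the optimum.

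It remains to account for $X_{22}$ and $Z_{11}$. Divide the second block into coordinates $\sigma$ spanning $\operatorname{supp}\Lambda$ and remaining coordinates $\tau$. Put $T=X_{22}$ and $R=U^TU'$. The columns $\tau$ of the equation $R+T(H+\lambda)=0$ give

$$T_{\sigma\tau}=-(R_{\sigma\tau}+T_{\sigma\sigma}H_{\sigma\tau})H_{\tau\tau}^{-1},\qquad T_{\tau\tau}=-(R_{\tau\tau}+T_{\sigma\tau}^TH_{\sigma\tau})H_{\tau\tau}^{-1}.$$

In the same way, $Z_{11}$ is determined by $UU'^T$ and by its principal submatrix on $\operatorname{supp}\Xi$.

Take as unknowns $\xi$, $\lambda$, the coordinates of $(U,U')$ in $\mathcal U$, and these two small principal submatrices. Their number $\nu$ is bounded. The formulas above express $(X,Z)$ injectively as a polynomial of degree at most two in these unknowns. Conditions (2.1), together with symmetry, become equations of degree at most four, and the optimal pair gives an isolated solution. By Bézout's inequality, its degree over $F(X_0,Z_0)$ is at most $4^\nu$.

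The proof of Lemma 5 shows that every $\mathcal N_\rho$ containing a regular solution contains the optimal pair for some generic real data. Since $\mathcal N_\rho$ is irreducible, the degree of that pair is the number of generic solutions in $\mathcal N_\rho$. Finally, $\operatorname{rank}X\ge a-c$ and $\operatorname{rank}Z\ge b-c$, so at most $2c+1$ values of $\rho$ occur. The degree of $A$ is thus at most $(2c+1)4^\nu$. This completes the proof of Theorem 1.

**Proof of Corollary 2.** Let $D_0=D(c(4))$. For generic data, the value has degree at most $D_0$ over the field generated by $A$ and the data. Approach arbitrary strictly feasible data along a generic line. Divide the equation for the value by the largest power of the line parameter that divides it, and pass to the limit. The limiting value is algebraic over $\mathbb Q(A,B,C)$, and the generic direction does not affect its degree. So that degree is at most $D_0$.

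The splitting field of the value over $F(B,C)$ has a solvable Galois group of order at most $D_0!$. Since $F$ contains the roots of unity, this field is reached by at most $\log_2(D_0!)$ root extractions.

For the last statement, take an open set on which $v$ is a single algebraic function over $\mathbb Q$. By Hilbert's irreducibility theorem [12, Chapter 3], this set contains rational data at which the minimal polynomial of $v$ remains irreducible and keeps its Galois group. That group is therefore solvable. The first half of the proof of Lemma 5 used only generic data, so $L$ is 4-solvable, and hence so is $A$. $\square$

Some examples show the scope of the result. If the feasible regions of (1.1) are bounded, then $L$ contains a positive definite matrix, so $\Lambda$ has full support. In this case, solvability by radicals forces the constraints to prescribe, in some basis, a principal submatrix of order at least $n-c(4)$. The operator then consists of one of the operators of [14], together with constraints on boundedly many further rows and columns.

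The index cannot be omitted from Theorem 1. Let $a=b=t$ and $\Xi=0$, let $\Lambda$ be spanned by $e_1e_1^T$, and let $\Sigma$ be the lower triangular matrices. The space $\Xi^\perp\oplus\Sigma^\perp\oplus\Lambda$ has a splitting of width one. For $G=I$, row $j$ contributes to (2.2) the $(1,1)$ entry of the inverse of the leading $j\times j$ submatrix of $H$. These $t$ numbers are distinct for generic $H$. By Lemma 13, this space is not $k$-solvable when $t>k+3$.

It is also essential that $C$ range over all strictly feasible costs. If only block diagonal costs are allowed, then $t$ independent eigenvalue problems of order two give a value of degree $2^t$ that is expressible by square roots. Theorem 1 shows that, for large $t$, no formula in radicals can extend this solution to general $C$.
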